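# Sharp Pivot Complexity of Sparse Precision Matrix Estimation and the Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the worst-case cost of exact path following when the input matrix is well conditioned and the whole solution path is sparse. Let $d$ be the dimension, $s$ the sparsity, and $\delta$ the restricted isometry constant. For the linear program behind CLIME and the Dantzig selector, the parametric simplex method has an all-or-nothing transition. It takes at most $s$ pivots if $\delta<1/(\sqrt s+1)$. Once $\delta\ge 1/(\sqrt s-2)$, it can be forced to enumerate every subset of at most $s-2$ out of $d-s-1$ variables. The lower bound extends to the calibrated EPIC program. For the Lasso and $\delta\le1/4$, the worst-case number of path segments is $\Theta(s)\,2^{\Theta(\delta^2 s)}$, independently of $d$. For both programs, deciding whether a variable is selected above a given regularization level is NP-hard, even at condition numbers arbitrarily close to one.**

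***Index Terms*— Precision matrix, parametric simplex method, Dantzig selector, Lasso path, restricted isometry.**

## I. Introduction

We study the cost of computing a sparse estimator by following its solution path. Given a symmetric $G\in\mathbb R^{d\times d}$, a vector $b\in\mathbb R^d$ and a level $t>0$, consider the programs

$$\min_x\ \|x\|_1\quad\text{s.t.}\quad\|Gx-b\|_\infty\le t,\tag{1}$$

$$\min_x\ \tfrac12x^TGx-b^Tx+t\|x\|_1.\tag{2}$$

In regression, these are the Dantzig selector [5] and the Lasso [23]. When $G$ estimates a correlation matrix and $b=e_j$ is a coordinate vector, they are the CLIME [4] and SCIO [14] estimators of the $j$th column of its inverse. For elliptical data, Zhao and Liu [28] calibrate (1). Their EPIC estimator is the case $\beta=0$ of

$$\min_{\gamma,\tau}\ \|\gamma\|_1+c\tau\quad\text{s.t.}\quad\|G\gamma-e_j\|_\infty\le\lambda\tau+\beta,\quad\|\gamma\|_1\le\tau.\tag{3}$$

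All three programs can be solved by starting from zero and lowering $t$ or $\beta$ one breakpoint at a time. This is the parametric simplex method [24] for (1) and (3), and the homotopy or LARS method [8], [18] for (2). In [28, App. B] it is argued that few iterations suffice when the solution is very sparse. The method also underlies [19], and [20] gives conditions under which its iterates stay sparse. Sparse iterates make each step cheap, but the number of steps is a separate question.

Existing answers leave two gaps. (i) The $s$-step guarantees for deterministic designs [1], [7] assume coherence $\|G-I\|_{\max}\le1/(2s-1)$, which is much stronger than what statistical theory needs. (ii) The exponential lower bounds [9], [11], [15], [17] do not address nearly isometric inputs. For example, Mairal and Yu [15] obtain $(3^d+1)/2$ Lasso segments using columns of rapidly decreasing scale. To our knowledge, it has been open whether restricted isometry and a sparse path imply polynomially many steps.

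We show that they do not, and we find the worst case for both programs. With $\delta$ the restricted isometry constant, the step counts are as follows.

| Program | $\delta<1/(\sqrt s+1)$ | $1/(\sqrt s-2)\le\delta\le1/4$ |
|---|---|---|
| Linear, (1) | at most $s$ | at least $\binom{d-s-1}{s-2}$ |
| Quadratic, (2) | at most $s$ | $\Theta(s)\,2^{\Theta(\delta^2s)}$ |

Thus the parametric simplex method passes from linear cost to exhaustive search within a window of width $O(1/s)$. The Lasso path deteriorates gradually, and its length is bounded independently of the dimension. Our lower bounds simulate arbitrary rectifier circuits inside nearly isometric matrices. Our upper bound for (2) rests on a quadratic variation inequality for the secants of the path.

In §II we fix definitions, and in §III we give the constructions. The main theorems are in §IV. In §V we apply them to precision matrix estimation, and in §VI we discuss their scope. The appendices contain all proofs.

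## II. Background

Write $[a]_+=\max(a,0)$, $\binom d{\le r}=\sum_{0\le i\le r}\binom di$, and $H=G-I$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ denote the spectral norm, the largest absolute column sum, and the largest absolute entry.

*Definition 2.1:* The restricted isometry constant of order $u$ is
$$\delta_u(G)=\max\{\|H_{\mathcal I\mathcal J}\|_2:\ |\mathcal I|,|\mathcal J|\le u\}.$$

This lies between the usual constants of orders $u$ and $2u$. We allow $G$ to be indefinite, as the transformed Kendall's tau matrix can be. For $0<\delta<1$, put
$$k=\frac{\delta^2s}{(1-\delta)^2}.\tag{4}$$
Then $k<1$ exactly when $\delta<1/(\sqrt s+1)$.

Vectors $x$ and $y$ solve (1) and its dual if and only if
$$Gy\in\partial\|x\|_1,\qquad b-Gx\in t\,\partial\|y\|_1.\tag{5}$$
We then call $(x,y)$ an *optimal pair*.

Put (1) in standard form with $x=x^+-x^-$. A *basis* consists of variables $\mathcal J$ with signs $\sigma$ and constraints $\mathcal I$ with signs $\rho$, where $G_{\mathcal I\mathcal J}$ is square and invertible. Its *size* is $|\mathcal J|$. It defines
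$$x_{\mathcal J}=G_{\mathcal I\mathcal J}^{-1}(b_{\mathcal I}-t\rho),\qquad y_{\mathcal I}=G_{\mathcal J\mathcal I}^{-1}\sigma,\tag{6}$$
with all other coordinates zero. It is *optimal at $t$* if this pair satisfies (5).

The parametric simplex method starts with the empty basis and lowers $t$. When a basic variable is about to become negative, a *pivot* exchanges it so that the new basis is optimal at the current level. We allow any tie-breaking rule that never repeats a basis.

*Definition 2.2:* Let $t_0>0$. The triple $(G,b,t_0)$ is an *$s$-sparse linear instance* if (1) is feasible at $t_0$ and every basis optimal at some $t\ge t_0$ has size at most $s$. It is an *$s$-sparse quadratic instance* if, for every $t\ge t_0$, some $x(t)$ with at most $s$ nonzero entries satisfies
$$b-Gx(t)\in t\,\partial\|x(t)\|_1.\tag{7}$$
A *segment* is a maximal interval of positive length on which $\operatorname{sign}x(t)$ is constant.

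For $G\succeq0$, condition (7) says that $x(t)$ minimizes (2).

*Remark 1:* In (3), $\beta$ relaxes all residual constraints equally. The perturbation written in [28, App. B] relaxes only one. Its solution is $1-\beta$ times the final solution, so the work consists of degenerate pivots at $\beta=1$. Suppose those ties are broken by an additional uniform relaxation $\varepsilon$. Dividing by $1-\beta$ then gives the solutions of (3) with $\varepsilon/(1-\beta)$ in place of $\beta$. We make no claim about other rules at that degenerate vertex.

## III. Method

We encode a circuit in a small perturbation of a benign matrix, placing gate $i$ at scale $\omega^i$. Symmetry of $G$ forces later gates to act back on earlier ones, but this feedback vanishes as $\omega\to0$. Geometric separation of scales goes back to Klee and Minty [11].

### A. Rectifier Circuits

A *circuit* with $\ell$ gates is a sequence of functions
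$$f_i(z)=a_i+a_i'z+\sum_{j<i}a_{ij}[f_j(z)]_+,\qquad i=1,\dots,\ell.\tag{8}$$
Our main example is the *tent circuit*, familiar from depth separation for neural networks [22]:
$$f_1(z)=2z-1,\qquad f_{i+1}=1-2|f_i|.\tag{9}$$
It has the form (8) because $|f|=2[f]_+-f$, and $f_i(0)=-1$ for all $i$.

The map $v\mapsto1-2|v|$ sends both $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Solving backwards from $f_\ell=\pm1/2$ shows that every pattern in $\{-,+\}^\ell$ occurs at some $z\in(0,1)$, with all $|f_i(z)|\ge2^{-\ell}$.

### B. Embedding in the Linear Program

Fix $s\ge16$ and put $r=s-2$ and $\theta=1/(r-\frac12)$. We use $d=\ell+s+1$ indices: a target $0$, a factor $*$, the $\ell$ gates, and $r+1$ buffers. The gates and buffers form the *pool* $\mathcal P$.

Let $G^\omega$ be symmetric with unit diagonal and $G^\omega_{0*}=0$. For a buffer $a$ and gates $j<i$, set
$$\begin{aligned}
G^\omega_{0a}&=-\omega,&G^\omega_{*a}&=\theta,\\
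G^\omega_{0i}&=-\omega(1+\omega^ia_i),&G^\omega_{*i}&=\theta-2\omega^ia_i',\\
G^\omega_{ij}&=\theta^2-(1-\theta^2)\omega^{i-j}a_{ij}.
\end{aligned}\tag{10}$$
The second line applies to every gate $i$. All remaining off-diagonal pool entries equal $\theta^2$. We take
$$b=e_0,\qquad t(z)=\omega(1-\theta z/2),\qquad t_0=t(1).$$

The limit $G^0$ is positive definite. It is the correlation matrix of the one-factor model $X_a=\theta X_*+\sqrt{1-\theta^2}\,\epsilon_a$, $a\in\mathcal P$, together with an independent $X_0$.

### C. Embedding in the Quadratic Program

Fix integers $m\ge2$ and $p\ge1$. Let
$$\phi(z)=\sum_{l=0}^{p-1}c_l[z-l/p]_+,\qquad c_0=p,\quad c_l=2p(-1)^l\ \ (l\ge1).$$
This triangle wave maps each interval $(l/p,(l+1)/p)$ onto $(0,1)$.

We use $\ell$ gates, $m$ private *helpers* for each gate, and $p$ *ramps*. The symmetric matrix $G$ has unit diagonal. For a gate $i$, one of its helpers $h$, a ramp $l$, and a gate $j<i$, set
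$$\begin{gathered}
G_{ih}=\frac1m,\qquad G_{il}=-\omega^ia_i'c_l,\qquad G_{ij}=-\Big(1-\frac1m\Big)\omega^{i-j}a_{ij},\\
b_h=3,\qquad b_l=2-l/p,\qquad b_i=3+\omega^ia_i.
\end{gathered}\tag{11}$$
All other off-diagonal entries vanish. Thus $\|G-I\|_2\le m^{-1/2}+O(\omega)$.

## IV. Computational Properties

Two lemmas show that these programs evaluate the circuit along their paths.

*Lemma 1:* Fix $s\ge16$, a circuit, and a finite set $\mathcal Z\subset(0,1)$. Assume that at each $z\in\mathcal Z$, at most $r$ gates have $f_i(z)\ge0$. Let $\omega$ be sufficiently small, and let $G$ be symmetric with unit diagonal and $\|G-G^\omega\|_{\max}\le\omega^{\ell+2}$. Then every optimal pair of (1) with $b=e_0$ and $t\ge t_0$ has the following properties.

(a) At most $s$ indices satisfy $|(Gy)_j|=1$.

(b) If $z\in\mathcal Z$ and $|t-t(z)|\le\omega^{3/2}$, then $x_i>0$ for gates with $f_i(z)>0$, and $x_i=0$ for gates with $f_i(z)<0$.

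(c) If $f_i<0$ on all of $\mathbb R$, then $x_i=0$.

*Lemma 2:* Assume $f_i(0)<0$ for every gate. For sufficiently small $\omega$, the solution of (2) with data (11) vanishes on all gates when $t\ge2$. Moreover, as $\omega\to0$, uniformly in $t\in[1,2]$, the gates and ramps satisfy
$$x_i(t)=\frac{m\,\omega^i}{m-1}\big[f_i(\phi(2-t))+o(1)\big]_+,\qquad x_l(t)=\big[2-t-l/p+o(1)\big]_+.$$

We prove these lemmas in Appendices A and B.

### A. The Parametric Simplex Method

Let $P(d,s,\delta)$ be the largest number of pivots over $s$-sparse linear instances of dimension $d$ with $\delta_s(G)\le\delta$.

*Theorem IV.1:* Let $s\ge16$, $d\ge s+2$ and $0<\delta<1$.

(i) If $\delta<1/(\sqrt s+1)$, then $P(d,s,\delta)\le s$.

(ii) If $\delta\ge1/(\sqrt s-2)$, then
$$\binom{d-s-1}{\le s-2}\ \le\ P(d,s,\delta)\ \le\ 8^s\binom d{\le s}\binom d{\le k}.\tag{12}$$
The lower bound holds for every tie-breaking rule, with $b$ a coordinate vector and $G$ anywhere in a nonempty open set of positive definite correlation matrices.

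(iii) Given $c>0$, the matrices in (ii) and a value $\lambda>0$ can be chosen so that every solution $\gamma$ of (3), for every $\beta\ge0$, has at most $s$ nonzero entries. Yet lowering $\beta$ to zero takes at least $\binom{d-s-1}{\le s-2}$ pivots.

Appendix C contains the proof.

*Remark 2:* The bounds in (12) have the same leading exponent. If $d/s\to\infty$ and $1/(\sqrt s-2)\le\delta\to0$, then
$$\log P(d,s,\delta)=(1+o(1))\,s\log(d/s).$$
This is the exponent of best subset search. The hard matrices also have coherence below $1/(s-3)$, about twice the level at which the $s$-step results [1], [7] apply.

### B. The Lasso Path

*Theorem IV.2:* (i) Let $0<\delta<1$ and $u=\max\{3s,\lfloor4k\rfloor+1\}$. Every $s$-sparse quadratic instance with $\delta_u(G)\le\delta$ has at most
$$(s+1)\,2^{17k}\tag{13}$$
segments, and at most $s+452k^3$ variables are ever nonzero. If $k<1$, there are at most $s+1$ segments.

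(ii) Let $0<\delta\le1/4$ and $d\ge s\ge16$. There is an $s$-sparse quadratic instance with at least
$$\frac s6\,2^{\delta^2s/3}\tag{14}$$
segments, in which $b$ is a coordinate vector and $G$ is a correlation matrix with $\|G-I\|_2\le\delta$.

Appendix D contains the proof. For $\delta\le1/4$, we have $u=3s$, and (13) is at most $(s+1)2^{31\delta^2s}$. In this range, the worst-case length is therefore polynomial in $s$ exactly when $\delta=O(\sqrt{(\log s)/s})$.

*Remark 3:* Part (i) holds for all $b$ simultaneously, with no assumption on signal or noise. It does not need a unit diagonal, so rescaling extends it to any bounded restricted condition number.

### C. Hardness of Variable Entry

The level at which a variable first enters the path is a common measure of its importance; see, for example, [2].

*Theorem IV.3:* Fix $0<\delta\le1/4$. For each of (1) and (2), the following problem is NP-hard. The input is an index $i$ and a rational triple $(G,b,t_0)$, where $G$ is a correlation matrix with $\|G-I\|_2\le\delta$. The question is whether some solution at some level $t\ge t_0$ has $x_i\ne0$.

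Appendix E contains the proof. The idea of making a long pivot sequence solve an NP-hard problem appears in Disser and Skutella [6].

## V. Consequences for Precision Matrix Estimation

Let $Z$ be a correlation matrix. Let $\widehat Z$ be symmetric with unit diagonal and
$$\|\widehat Z-Z\|_{\max}\le\lambda.\tag{15}$$
For $n$ elliptical observations and $n$ large enough, the transformed Kendall's tau estimator satisfies (15) with $\lambda=\kappa_1\sqrt{(\log d)/n}$ and probability at least $1-1/d$. Here $\kappa_1$ is a universal constant [13], [28, Lemma 1].

Exponential behavior occurs within the statistical model of [28].

*Corollary V.1:* For every $s\ge16$ and $c>0$, there are a correlation matrix $Z_0$ of order $2s-1$ and a number $\lambda_0>0$ with the following properties. In every dimension $d\ge 2s-1$, the matrix $Z=Z_0\oplus I$ satisfies
$$\|Z-I\|_2\le3/\sqrt s,\qquad\|Z^{-1}\|_1\le4,$$
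and each column of $Z^{-1}$ has fewer than $2s$ nonzero entries. Whenever (15) holds with $0<\lambda\le\lambda_0$, program (3) with $G=\widehat Z$ takes at least $2^{s-2}$ pivots for the first column.

On the positive side, calibration can be moved to the quadratic path. Follow (7) with $G=\widehat Z$ and $b=e_j$. Stop at the first level where $t\le4\lambda\|x(t)\|_1$, and call the result $\widehat\gamma$.

*Corollary V.2:* Suppose the eigenvalues of $Z$ lie in $[1/\kappa,\kappa]$ and $\gamma^*=Z^{-1}e_j$ has at most $s$ nonzero entries. There are constants $c_\kappa,C_\kappa>0$ such that, if (15) holds and $0<s\lambda\le c_\kappa$, the procedure stops within $2^{C_\kappa s}$ segments and
$$\|\widehat\gamma-\gamma^*\|_1\le192\kappa s\lambda\|\gamma^*\|_1,\qquad\|\widehat\gamma-\gamma^*\|_2\le48\kappa\sqrt s\,\lambda\|\gamma^*\|_1.$$

These are the column rates of EPIC [28, (E.13), (E.15)], and $\widehat Z$ may be indefinite. Unlike [28], we also assume an upper eigenvalue bound. Both corollaries are proved in Appendix F.

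## VI. Discussion and Conclusion

The two programs differ in how fast their solutions can move. A variable enters and leaves repeatedly only if the other variables offset the steady fall of its threshold. The quadratic path has speed at most $\sqrt s/(1-\delta)$, so it can do this for at most $k$ variables at once. The linear path has no such limit. In (10), the factor coordinate moves at speed about $s$ and offsets the whole pool.

The constant $1/(\sqrt s+1)$ also appears in the analysis of orthogonal matching pursuit [16], [25]. Our argument below that threshold is of the same elementary kind as [1], [7]. The main new results concern what happens above it.

Our lower bounds are worst-case statements about exact path following. The instances use very fine numerical scales, and $\lambda_0$ in Corollary V.1 is correspondingly tiny. We do not claim exponential cost at moderate sample sizes. There is thus no conflict with smoothed analyses [12], [21] or with fast approximate homotopy methods [26]. The best constant in the exponent of Theorem IV.2 remains open.

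## Appendix A: Proof of Lemma 1

If a claim failed for arbitrarily small $\omega$, it would fail along a sequence of admissible $(\omega,G,t,x,y)$ with $\omega\to0$. We work along such a sequence and pass freely to subsequences. Implicit constants depend only on $s$ and the circuit.

If $t\ge2\omega$, the vector $[1-t]_+e_0$ is optimal, with dual solution $e_0$ or $0$. All its constraints except possibly the $0$th are slack. Every dual solution is therefore a multiple of $e_0$ with $|y_0|\le1$. Hence $|(Gy)_j|<1$ and $x_j=0$ for $j\ne0$, which gives (a) and (c). From now on, let $t_0\le t\le2\omega$.

*Step 1: Rescaling.* Since $G\to G^0\succ0$, the inverse $G^{-1}$ is bounded. So $x=e_0+O(\omega)$ and $y=O(1)$. For $j\ne0$, put
$$\xi_j=\frac{x_j}{\omega x_0},\qquad R_j=-\frac{(Gx)_j}{\omega x_0},\qquad\bar t=\frac t{\omega x_0}=\frac t\omega+O(\omega).$$
Then $\xi=O(1)$ and $|R_j|\le\bar t$. If $y_j\ne0$, then $R_j=\bar t\operatorname{sign}y_j$. Define
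$$\zeta=\xi_*+\theta\sum_{a\in\mathcal P}\xi_a,\qquad v=y_*+\theta\sum_{a\in\mathcal P}y_a,\qquad U_a=R_a+(1-\theta^2)\xi_a.$$
For $a\in\mathcal P$, (10) gives
$$R_*=-\zeta+o(1),\qquad U_a=1-\theta\zeta+o(1),\tag{A.1}$$
$$(Gy)_*=v+o(1),\qquad(Gy)_a=\theta v+(1-\theta^2)y_a+o(1).\tag{A.2}$$

*Step 2: Pool variables are rectifiers.* Since $|v|\le1+o(1)$,
$$(Gy)_a=\pm1\quad\Longrightarrow\quad\pm y_a\ge\frac1{1+\theta}-o(1).\tag{A.3}$$
So $\xi_a\ne0$ forces $R_a=\bar t\operatorname{sign}\xi_a$. Thus $(1-\theta^2)\xi_a$ is the soft-thresholding of $U_a$ at level $\bar t$. Also $|\zeta|\le2+o(1)$ and $\theta<1/4$, so $U_a>0$. Consequently,
$$(1-\theta^2)\xi_a=[U_a-\bar t]_+,\qquad y_a\ge0,\qquad y_a>0\Rightarrow U_a\ge\bar t.\tag{A.4}$$

*Step 3: Sparsity.* We first show that $y_*=0$.

If $y_*<0$, then $\zeta=\bar t+o(1)$. Since $(1+\theta)(1-\theta/2)>1$, we get $U_a<\bar t$ throughout the pool, so $\xi_a=y_a=0$. Then $\xi_*=\zeta>0$ forces $(Gy)_*=1$, contradicting $v=y_*<0$.

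If $y_*>0$, then $\xi_*\le\zeta=-\bar t+o(1)<0$. This forces $(Gy)_*=-1$, contradicting $v>0$.

Hence $\theta\sum_ay_a=v\le1+o(1)$. By (A.3) and (A.4), each pool index with $|(Gy)_a|=1$ contributes at least
$$\frac\theta{1+\theta}-o(1)=\frac1{r+1/2}-o(1)$$
to this sum. There are at most $r$ such indices. Adding $0$ and $*$ proves (a).

*Step 4: Gate equations.* Put $w=1-\theta\zeta-\bar t$. Every buffer satisfies
$$U_a-\bar t=w+O(\omega^{\ell+1}).\tag{A.5}$$
By Step 3, one of the $r+1$ buffers has $\xi_a=0$. Therefore $w\le O(\omega^{\ell+1})$.

For gates, let $F_i=(U_i-\bar t)/\omega^i$. By (10) and (A.4),
$$F_i=\frac w{\omega^i}+a_i+2a_i'\xi_*+\sum_{j<i}a_{ij}[F_j]_++\sum_{j>i}\omega^{2(j-i)}a_{ji}[F_j]_++O(\omega).\tag{A.6}$$
Let $B=\max_i[F_i]_+$. Induction on $i$ gives $B\le C+C\omega^2B$. So $B=O(1)$, and the sum over $j>i$ tends to zero.

Pass to a subsequence on which $2\xi_*\to z'$ and $w/\omega^i\to w_i\in[-\infty,0]$ for each $i$. If every $w_i=0$, induction gives $F_i\to f_i(z')$.

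Otherwise, let $i_0$ be the first index with $w_{i_0}<0$. Earlier gates converge to $f_i(z')$, and gate $i_0$ converges to $w_{i_0}+f_{i_0}(z')$. Later gates have $w_i=-\infty$. In either case,
$$\lim F_i\le f_i(z')\quad\text{for every }i.\tag{A.7}$$
This proves (c).

*Step 5: Evaluation.* Assume the hypothesis of (b), with $z$ fixed along the sequence. Since $w\le o(1)$, all pool coordinates $\xi_a$ tend to zero, and
$$\xi_*=\zeta+o(1)\ge z/2-o(1)>0.$$
Hence $v\to1$, and (A.2) gives $\theta y_a\le1/(r+\frac12)+o(1)$ throughout the pool. At least $r+1$ of the $y_a$ must be positive. So at least $r+1$ pool indices have $U_a\ge\bar t$. In particular, $w\to0$ and $z'=z$.

If $w_\ell<0$, then (A.5) shows that none of those indices is a buffer, while (A.7) shows that at most $r$ are gates. This is a contradiction. Thus every $w_i=0$ and $F_i\to f_i(z)$, proving (b). □

## Appendix B: Proof of Lemma 2

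All gates are negative at $z=0$, so $a_i=f_i(0)<0$. For $t\ge2$, set each helper to $[3-t]_+$ and all other coordinates to zero. Gate $i$ has residual $\min(t,3)+\omega^ia_i\in(-t,t)$, and (7) holds. Since $G\succ0$, this is the unique solution.

Now let $t\in[1,2]$. At $\omega=0$, the solution has helpers $3-t$, gates $0$, and ramps $[2-t-l/p]_+$. Each gate has residual $t$. By strong convexity, the solution converges to this one uniformly in $t$ as $\omega\to0$. The ramp formula follows from its coordinate of (7).

For small $\omega$, helpers are positive, so $x_h=3-t-x_i/m$. Gate residuals are positive, so $x_i\ge0$. Put $g_i=(1-1/m)x_i/\omega^i$. Substitution gives
$$(b-Gx)_i=t+\omega^i(F_i-g_i),$$
where
$$F_i=a_i+a_i'\sum_lc_lx_l+\sum_{j<i}a_{ij}g_j+\sum_{j>i}\omega^{2(j-i)}a_{ji}g_j.$$
Thus (7) says that $g_i=[F_i]_+$. As after (A.6), the $g_i$ are uniformly bounded. Since $\sum_lc_lx_l\to\phi(2-t)$, induction gives $F_i\to f_i(\phi(2-t))$ uniformly. □

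## Appendix C: Proof of Theorem IV.1

*Upper bounds.* Consider an optimal basis of size at most $s$. Since $\|(Gy)_{\mathcal I}\|_2\le\sqrt s$, we have
$$\|y\|_2\le\frac{\sqrt s}{1-\delta},\qquad\|(Hy)_{\mathcal J}\|_2\le\sqrt k.\tag{C.1}$$
Each $j\in\mathcal J\setminus\mathcal I$ has $|(Hy)_j|=1$, so $|\mathcal J\setminus\mathcal I|\le k$. A basis is determined by $\mathcal I$, the set $\mathcal J\setminus\mathcal I$, the subset $\mathcal I\cap\mathcal J$ of $\mathcal I$, and two sign vectors. Counting these gives the upper bound in (12).

If $k<1$, then $y_j=\sigma_j-(Hy)_j$ has sign $\sigma_j$ for each $j\in\mathcal J$. Hence $\mathcal I=\mathcal J$ and $\rho=\sigma$. By (6), $dx/dt=-y$. Each $\sigma_jx_j$ therefore increases as $t$ falls and never leaves the basis. The basis is determined by $(\mathcal J,\sigma)$, so every pivot enlarges $\mathcal J$. This proves (i).

*Lower bound.* Take the tent circuit with $\ell=d-s-1$. For each set of at most $r=s-2$ gates, choose $z\in(0,1)$ at which those gates are positive and all others are negative. Apply Lemma 1 to the set $\mathcal Z$ of these points.

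By part (a), the instance is $s$-sparse. By part (b), each chosen set is the gate support of every solution throughout an open interval of levels. A single basis has constant support in the interior of its interval of optimality. The method must therefore visit at least $\binom\ell{\le r}$ nonempty bases.

It remains to check the isometry constant. With $\mathbf 1$ the indicator vector of the pool,
$$G^0-I=\theta(e_*\mathbf 1^T+\mathbf 1e_*^T)+\theta^2\big(\mathbf 1\mathbf 1^T-\operatorname{diag}\mathbf 1\big).\tag{C.2}$$
Put $\alpha=\theta\sqrt s=\sqrt s/(s-5/2)$. On any submatrix with at most $s$ rows and columns, the two terms have norms at most $\alpha$ and $\alpha^2$. Hence
$$\delta_s(G^0)\le\alpha+\alpha^2<\frac\alpha{1-\alpha}<\frac1{\sqrt s-2}.$$
This strict inequality and positive definiteness persist for small $\omega$, proving (ii).

*The calibrated program.* If $(\gamma,\tau)$ solves (3), then $\gamma$ solves (1) at level $t=\lambda\tau+\beta$. Otherwise we could reduce $\|\gamma\|_1$ without changing $\tau$.

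Choose $z^*\in(\max\mathcal Z,1)$ and $\lambda=t(z^*)$. Suppose $\beta\le2\omega$. Comparison with the feasible point $(G^{-1}e_0,\|G^{-1}e_0\|_1)$ gives
$$\|\gamma\|_1+c\tau\le(1+c)(1+O(\omega)).$$
So $\tau=O(1)$, $t=O(\omega)$, and $\gamma=e_0+O(\omega)$. The same inequality and $\tau\ge\|\gamma\|_1$ now give $\tau=1+O(\omega)$. Thus
$$t=\lambda+\beta+O(\omega^2).$$

It follows that $t\ge t_0$ for all $\beta\ge0$, so Lemma 1(a) gives sparsity. Lemma 1(b) applies whenever $\beta$ is within $\omega^2$ of $t(z)-\lambda$, for $z\in\mathcal Z$. The same count of bases proves (iii). □

## Appendix D: Proof of Theorem IV.2

### A. Basic Properties of the Path

Two $s$-sparse solutions of (7) at the same level satisfy $(x-x')^TG(x-x')\le0$, so they coincide. For a sign vector $\sigma$ with support $\mathcal J$, the solution is $x_{\mathcal J}=G_{\mathcal J\mathcal J}^{-1}(b_{\mathcal J}-t\sigma_{\mathcal J})$. Its validity is a system of linear inequalities in $t$. Each sign vector therefore occurs on a single interval. Limits of $s$-sparse solutions are $s$-sparse solutions, so the path is continuous.

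On each segment, the speed is at most $\sqrt s/(1-\delta)$. Every secant
$$q(t,t')=\frac{x(t')-x(t)}{t'-t}$$
has at most $2s$ nonzero entries, and hence
$$\|q\|_2\le\frac{\sqrt s}{1-\delta},\qquad\|(Hq)_T\|_2\le\sqrt k\quad\text{for }|T|\le u.\tag{D.1}$$
At most $k$ coordinates of $Hq$ have magnitude at least $1$. At most $4k$ have magnitude at least $1/2$.

For a signed index $a=(j,\pm)$ and a vector $v$, write $v_a=\pm v_j$. Define
$$X_a(t)=[x_a(t)]_+=\big[(b-Hx(t))_a-t\big]_+,\qquad S_a(t)=t-(b-Gx(t))_a.$$
These are nonnegative, and $X_aS_a=0$. Let $\mathcal A(t)=\{a:X_a(t)>0\}$ be the signed support. The formula for $X_a$ gives
$$t<t',\quad a\in\mathcal A(t')\setminus\mathcal A(t)\quad\Longrightarrow\quad-(Hq(t,t'))_a>1.\tag{D.2}$$

If $k<1$, this cannot happen. The signed supports are then nested, and both claims of (i) follow.

Assume from now on that $k\ge1$. By (D.1), each coordinate of $b-Hx(t)$ is $\sqrt k$-Lipschitz. The corresponding coordinate of $b-Gx(t)$ is its truncation to $[-t,t]$. So $X_a$ and $S_a$ are $L$-Lipschitz with $L=2\sqrt k$.

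### B. Quadratic Variation of Secants

*Lemma D.1:* Let $t_1,\dots,t_m$ lie on one side of $t_*$, at increasing positive distances from it. Then
$$\sum_{i<m}\|Hq(t_*,t_{i+1})-Hq(t_*,t_i)\|_\infty^2\le28k^2.$$

*Proof:* Put $h_i=|t_i-t_*|$ and
$$q_i=\frac{x(t_i)-x(t_*)}{h_i},\qquad Q_{ia}=\frac{X_a(t_i)-X_a(t_*)}{h_i},\qquad P_{ia}=\frac{S_a(t_i)-S_a(t_*)}{h_i}.$$
The $q_i$ equal the secants up to a common sign. Since $P_{i+1,a}-P_{ia}=(G(q_{i+1}-q_i))_a$,
$$q_i^TG(q_{i+1}-q_i)=\sum_aQ_{ia}(P_{i+1,a}-P_{ia}).\tag{D.3}$$

Suppose $a\notin\mathcal A(t_*)$. Then $Q_{ia}\ge0$. If it is positive, then $S_a(t_i)=0$, so
$$P_{ia}=-\frac{S_a(t_*)}{h_i}\le-\frac{S_a(t_*)}{h_{i+1}}\le P_{i+1,a}.$$
All these indices contribute nonnegatively to (D.3). This is what removes the dimension from the bound.

Suppose $a\in\mathcal A(t_*)$, and drop the subscript $a$. Then $0\le P_i\le L$ and $|Q_i|\le L$. The numbers $\mu_i=\min\{X(t_*)/h_i,L\}$ are nonincreasing, and $Q_i\ge-\mu_i$. If $P_{i+1}>0$, then $X(t_{i+1})=0$ and $Q_{i+1}=-\mu_{i+1}$. Therefore
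$$P_{i+1}(Q_{i+1}-Q_i)\le L(\mu_i-\mu_{i+1}).$$
Summation by parts yields
$$\sum_{i<m}Q_i(P_{i+1}-P_i)=Q_mP_m-Q_1P_1-\sum_{i<m}P_{i+1}(Q_{i+1}-Q_i)\ge-3L^2.$$

There are at most $s$ indices of this second kind. With $D_i=q_{i+1}-q_i$, we obtain
$$\begin{aligned}
\sum_{i<m}D_i^TGD_i&=q_m^TGq_m-q_1^TGq_1-2\sum_{i<m}q_i^TGD_i\\
&\le\frac{2s}{(1-\delta)^2}+24sk.
\end{aligned}$$
Each $D_i$ has at most $3s$ nonzero entries, so
$$\|HD_i\|_\infty^2\le\frac{\delta^2}{1-\delta}D_i^TGD_i.$$
The required sum is thus at most $2k/(1-\delta)+24k^2$. Finally, $1/(1-\delta)=1+\sqrt{k/s}\le2k$. □

Take finitely many levels on one side of $t_*$ and scan them away from $t_*$. Start a new group whenever $Hq(t_*,t)$ differs by more than $1/2$, in maximum norm, from its value at the first level of the current group. By Lemma D.1, there are at most $113k^2$ groups.

To a group with first level $t_1$, assign
$$W=\{a:-(Hq(t_*,t_1))_a\ge1/2\}.$$
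Then $|W|\le4k$. By (D.2), every $t$ in the group satisfies
$$\begin{cases}
\mathcal A(t)\setminus\mathcal A(t_*)\subseteq W,&t>t_*,\\
\mathcal A(t_*)\setminus\mathcal A(t)\subseteq W,&t<t_*.
\end{cases}\tag{D.4}$$

### C. Counting Segments

Choose one interior level from each segment. These levels have distinct signed supports. Applying (D.4) with $t_*=t_0$ shows that at most $s+452k^3$ variables are ever active.

Order the chosen levels. Form a run from the first level to the last level having the same support size, and repeat with the remaining levels. Each run exhausts one support size, so there are at most $s+1$ runs.

Consider a run with endpoints $t_-<t_+$. By (D.1) and (D.2), $|\mathcal A(t_+)\setminus\mathcal A(t_-)|\le k$. The two supports have equal size, so also
$$|\mathcal A(t_-)\setminus\mathcal A(t_+)|\le k.$$

Group the interior levels of the run twice, using $t_-$ and $t_+$ as base points. Both partitions consist of consecutive blocks, so their common refinement has at most $226k^2-1$ classes. Within one class, (D.4) gives fixed sets $W_-,W_+$ with
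$$\mathcal A(t_+)\setminus W_+\ \subseteq\ \mathcal A(t)\ \subseteq\ \mathcal A(t_-)\cup W_-.$$
At most $k+4k+4k$ memberships are undetermined. The class therefore contains at most $2^{9k}$ levels.

Including its endpoints, the run contains at most $226k^2\,2^{9k}\le2^{17k}$ levels. This proves (i).

### D. The Lower Bound

Apply Lemma 2 to the tent circuit with
$$m=\lfloor\delta^{-2}\rfloor+1,\qquad p=\lceil s/3\rceil,\qquad\ell=\lfloor s/(2m+2)\rfloor.$$
The dimension is $p+\ell(m+1)\le s-1$, and $\|G-I\|_2<\delta$ for small $\omega$.

On each of the $p$ monotone parts of $\phi$, all $2^\ell$ gate patterns occur on open intervals. Different parts have different active ramps. Since $m+1\le\frac98\delta^{-2}$, the number of segments is at least
$$p\,2^\ell\ge\frac s6\,2^{\delta^2s/3}.$$

To make the right-hand side a coordinate vector, use
$$\widetilde G=\begin{pmatrix}1&-\eta b^T\\-\eta b&G\end{pmatrix},\qquad\widetilde b=e_0.$$
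If $x$ solves (7) at level $t$, put $x_0=(1+\eta t-\eta^2b^Tx)^{-1}$. Substitution shows that $(x_0,\eta x_0x)$ solves the new problem at level $\eta x_0t$. For small $\eta$, we have $x_0>0$, this change of level is increasing on $[1,2]$, and $\|\widetilde G-I\|_2\le\delta$.

The new dimension is at most $s$. Padding with an identity block and zeros proves (ii). □

## Appendix E: Proof of Theorem IV.3

We reduce from Subset Sum [10]. Given positive integers $w_1,\dots,w_N,T$, it asks whether $\sum_iw_iv_i=T$ for some $v\in\{0,1\}^N$.

Start with $N$ tent gates. Add the gates $2^Nf_i-1$, and put
$$v_i=2^N[f_i]_+-[2^Nf_i-1]_+\in[0,1].$$
Next add the gates $2v_i-1$ and $\sum_iw_iv_i-T$. The final gate is
$$f_\ell=\frac12-\Big|\sum_iw_iv_i-T\Big|-\sum_iw_i\min(v_i,1-v_i).$$
It has the form (8), since $\min(v,1-v)=v-[2v-1]_+$. All gates are negative at $z=0$, and all coefficients have polynomial bit length.

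By §III.A, every binary $v$ occurs at some $z\in(0,1)$. In a yes-instance, $f_\ell=1/2$ at one of these points. In a no-instance, rounding $v$ shows that $f_\ell\le-1/2$ on all of $\mathbb R$.

For (2), use Lemma 2 with $p=1$, $m=\lceil2\delta^{-2}\rceil$ and $t_0=1$. For (1), use Lemma 1 with $G=G^\omega$ and $s=\max\{\ell+2,\lceil9\delta^{-2}\rceil\}$. The pool then has fewer than $2s$ elements. By (C.2), whenever that holds and $s\ge16$,
$$\|G^0-I\|_2\le\theta\sqrt{2s}+2s\theta^2<2.5/\sqrt s.\tag{E.1}$$
In both constructions, for all sufficiently small $\omega$, the final gate is selected at some $t\ge t_0$ exactly in the yes-instances.

It remains to choose $\omega$ with polynomially many bits. Fix a basis for (1), or a sign vector for (2). By Cramer's rule, its validity at a level $t\ge t_0$, with the final gate nonzero, is described by linear inequalities in $t$. Eliminate $t$ by comparing lower and upper bounds. The answer then depends only on the signs of integer polynomials in $\omega$. Their degrees and coefficient bit lengths have a polynomial bound that is uniform over bases and sign vectors.

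A nonzero integer polynomial with coefficients bounded by $B$ has no root in $(0,1/(B+1))$. All these answers are therefore constant for $0<\omega\le2^{-\mathrm{poly}}$. For (1), considering bases suffices because the optimal set is a polytope. Such an $\omega$ can also ensure $\|G-I\|_2\le\delta$, completing the reduction. □

## Appendix F: Proofs of Corollaries V.1 and V.2

*Proof of Corollary V.1:* Take $Z_0=G^\omega$ for the tent circuit with $\ell=s-2$, with the target as its first index. Let $\mathcal Z$ realize all $2^{s-2}$ patterns, and fix $\omega$ sufficiently small. The spectral bound follows from (E.1). Inverting the one-factor model gives
$$\|(G^0)^{-1}\|_1=1+\frac{(2s-3)\theta}{1-\theta}<4,$$
and this inequality persists for small $\omega$.

For $\lambda_0\le\omega^{\ell+2}$, Lemma 1 applies to the leading block of $\widehat Z$. Its optimal pairs at levels in $[t_0,2\omega]$ are uniformly bounded. Extend one by zeros. For small $\lambda_0$, every added index satisfies $|(\widehat Zx)_j|<t_0$ and $|(\widehat Zy)_j|<1$. The extended pair is optimal, so by (5) every solution vanishes outside the block. Lemma 1(b) therefore holds for the full problem.

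Let $|\beta-t(z)|\le\omega^2$ with $z\in\mathcal Z$. Comparison with a solution of (1) at level $\beta$ bounds the optimal $\tau$ in (3) independently of $d$ and $\lambda$. After decreasing $\lambda_0$, we have $\lambda\tau\le\omega^2$. The level $\lambda\tau+\beta$ is then within $\omega^{3/2}$ of $t(z)$. All $2^{s-2}$ supports occur on open intervals of $\beta$, which proves the claim. □

*Proof of Corollary V.2:* We use standard Lasso error and sparsity arguments [3], [27]. Put
$$\nu=\lambda\|\gamma^*\|_1\ge\|e_j-G\gamma^*\|_\infty,\qquad\bar s=\lfloor576\kappa^4s\rfloor.$$
For any prescribed constant $C(\kappa)$, a sufficiently small $c_\kappa$ ensures that principal submatrices of $G$ of order at most $C(\kappa)s$ have eigenvalues in $[1/(2\kappa),2\kappa]$.

For $t\ge2\nu$, minimize (2) over vectors with at most $\bar s+1$ nonzero entries. Let $x$ be a minimizer, $\Delta=x-\gamma^*$, and $S=\operatorname{supp}\gamma^*$. Comparison with $\gamma^*$ gives
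$$\frac{\|\Delta\|_2^2}{4\kappa}\le\frac{3t}2\|\Delta_S\|_1-\frac t2\|\Delta_{S^c}\|_1.$$
Hence
$$\|\Delta\|_2\le6\kappa t\sqrt s,\qquad\|\Delta\|_1\le24\kappa ts.\tag{F.1}$$

Each nonzero coordinate of $x$ has residual of magnitude $t$, so $|(G\Delta)_i|\ge t/2$ there. The number of such coordinates is at most
$$4(2\kappa)^2\|\Delta\|_2^2/t^2\le576\kappa^4s.$$
Any single coordinate can thus be varied within the sparsity constraint, and $x$ satisfies (7). So $(G,e_j,2\nu)$ is an $\bar s$-sparse quadratic instance.

Divide $G$ by $\kappa+1/(4\kappa)$, which only rescales the solution. Theorem IV.2(i), with sparsity $\bar s$ and $\delta=(4\kappa^2-1)/(4\kappa^2+1)$, bounds the number of segments by $2^{C_\kappa s}$.

Finally, take $c_\kappa\le1/(192\kappa)$. At $t=2\nu$, (F.1) gives $\|x(t)\|_1\ge\|\gamma^*\|_1/2$. The procedure therefore stops at some $\widehat t\ge2\nu$. At that level,
$$\widehat t\le4\nu+96\kappa s\lambda\,\widehat t,$$
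so $\widehat t\le8\nu$. Substituting into (F.1) completes the proof. □
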